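# A NON-DUAL SIGNATURE METHOD FOR WEIGHTED MATCHING IN GENERAL GRAPHS WITH TRULY SUBCUBIC EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We give a randomized, strongly polynomial algorithm that finds a minimum cost perfect matching in any graph with $n$ nodes and real costs. The answer is always exact and the expected time is $n^{8/3+o(1)}$. For dense nonbipartite graphs, the best bound independent of the costs had been $O(n^3)$ since the 1970s. The algorithm selects a dual infeasible basis by sampling and repairs it in one stage of simplex type pivots. The pivots are counted by a monotone integer vector, the signature.*

Keywords: Weighted matching, Assignment problem, Signatures, Pivoting, Strongly polynomial algorithms.

**Résumé.** — *Nous donnons un algorithme probabiliste fortement polynomial qui trouve un couplage parfait de coût minimum dans un graphe quelconque à $n$ sommets et à coûts réels. Le résultat est toujours exact et l'espérance du temps de calcul est $n^{8/3+o(1)}$. Une base non duale-réalisable, choisie par échantillonnage, est corrigée en une seule étape de pivotages.*

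Mots clés : Couplage pondéré, problème d'affectation, signatures, pivotage.

## 1. INTRODUCTION

Weighted matching is the extension of the assignment problem to graphs that need not be bipartite. Edmonds [11] solved it in polynomial time, and Gabow [14] and Lawler [20] implemented his primal dual method in $O(n^3)$ time. The primal method of Cunningham and Marsh [8] is also cubic on dense graphs. The best strongly polynomial bound for $m$ edges is Gabow's [15] $O(n(m+n\log n))$.

Faster algorithms are known for integer costs of magnitude at most $W$. Scaling methods run in $O(m\sqrt n\log(nW))$ time (Duan, Pettie and Su [10], improving on Gabow and Tarjan [16]). The algebraic method of Cygan, Gabow and Sankowski [9] takes about $W$ times the time of a matrix product. Neither bound applies to real costs. For single source shortest paths with real lengths, the $O(mn)$ bound was broken by Fineman [13], and almost linear time is now known [17]. To our knowledge, no bound $O(n^{3-\delta})$ with $\delta>0$ was known for matching in general graphs with real costs.

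We obtain such a bound from the signature approach. Balinski [4] solves the assignment problem by pivoting to a tree whose column degrees are $(2,\ldots,2,1)$. Without its last column, this tree contains, for every row, an assignment that avoids that row. Paparrizos [21] observed that a signature method need not be dual feasible on the way. His method works in stages. A stage fixes a set of candidate edges, permits negative reduced costs bounded by a monotone parameter, and ends with a dual feasible tree. He argued that large stages should be efficient, but the time bound he proved is $O(n^4)$.

Our algorithm performs one large stage. A basis is now a system of nested odd cycles which contains, for every node, a matching that avoids only that node. The candidate edges are the edges that are dual infeasible at the start, so they are candidates to enter rather than to leave. The signature records how many candidate edges each of the matchings uses. Every pivot increases it. Hence the length of the stage is bounded in terms of the candidate edges that lie in *optimal* matchings, however many other candidates there are. Random sampling supplies a start for which this bound is small.

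Several ingredients come from earlier work.

- Matching costs as dual variables, and the description of blossoms by thresholds on the resulting edge weights, are used in [9]; *see* also [16].
- Counting parametric pivots by monotone integer slopes is the idea of Karp and Orlin [19] and Young, Tarjan and Orlin [22] for shortest paths.
- The sampling scheme is Clarkson's [7], stopped early. Assadi [3] stops such a scheme early to obtain approximate matchings.
- Our ratio test concerns kinetic minimum spanning trees [1]. It uses tournaments of linear functions [5] and the merging method of Bentley and Saxe [6].

The new steps are a pivot on blossoms that always increases the signature, a ratio test taking $n^{1+o(1)}$ amortized time per unit of that increase, and the use of these two to turn the sampled basis into an exact optimum.

Section 2 contains preliminary results. The method is described in section 3 and justified in section 4. Section 5 implements the ratio test and proves the bound $n^{8/3+o(1)}$ for complete graphs. Section 6 treats arbitrary graphs, and section 7 lists consequences and limitations.

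## 2. PRELIMINARIES

Real numbers are only added, subtracted, compared, and multiplied or divided by integers of $O(\log n)$ bits. Each such operation takes unit time, as do the usual operations on words of $O(\log n)$ bits. The notation $\tilde O$ hides powers of $\log n$.

Let $G=(V,E)$ be a complete graph with an odd number $n\ge3$ of nodes and real edge costs $c$. A "$v$-matching" is a matching that covers every node except $v$. We consider the problem

(MP): for every $v\in V$, find a $v$-matching of minimum cost.

**DEFINITION 1:** A "basis" is a sequence $C_1,\ldots,C_q$ of disjoint edge sets, each of odd size at least three, such that

(i) $C_i$ is a simple cycle in the graph $G_i$ obtained from $G$ by contracting $C_1\cup\cdots\cup C_{i-1}$;

(ii) $H=C_1\cup\cdots\cup C_q$ connects $V$.

One edge $e_i$ of each cycle $C_i$ is "marked".

The nodes of $G_i$ are subsets of $V$ of odd size. The union $B_i$ of those on $C_i$ is a "blossom", and they are its "children". Each child is a single node or an earlier blossom, and $B_q=V$.

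The unmarked edges of $C_1,\ldots,C_i$ form a forest with the same components as $C_1\cup\cdots\cup C_i$. In particular, the unmarked edges of $H$ form a spanning tree $T$. Thus $\sum_i(|C_i|-1)=n-1$ and $|H|<3n/2$. For $e\in E$, let $T(e)$ be the path of $T$ joining the ends of $e$.

A basis determines a $v$-matching $M_v\subset H$ for every $v$, by the following recursion started at $B_q$. To cover all of $B_i$ except a node $x$, take the unique matching of the odd cycle $C_i$ that misses only the child containing $x$. Every child then has one special node, either $x$ or the end of a chosen edge. Cover the rest of each child recursively. Note that $M_v$ has exactly $(|C_i|-1)/2$ edges in $C_i$.

Given edge costs $a$ and node values $y$, define the "weights" $w(uv)=a(uv)+y_u+y_v$. The cost or weight of an edge set is the sum over its edges. Every $v$-matching $M$ satisfies

$$w(M)=a(M)-y_v+\sum_{u\in V}y_u. \tag{1}$$

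If $w$ is constant on each $C_i$, then $w(M_v)=w(T)/2$, and therefore

$$a(M_v)=y_v+\tfrac12w(T)-\sum_{u\in V}y_u\qquad\text{for all }v. \tag{2}$$

**LEMMA 1:** *The values $y_v=a(M_v)$ make $w$ constant on each cycle of the basis. Any other values with this property differ from them by a common constant. They can be computed in $\tilde O(n)$ time.*

*Proof:* By (2), it suffices to construct some $y$ with the property. The constant is then found by computing one matching $M_v$.

Start with $y=0$ and treat the cycles in order. Let the current cycle have children $X_1,\ldots,X_k$ and edges $g_j$ joining $X_j$ to $X_{j+1}$, with indices modulo $k$. Adding $t_j$ to $y$ throughout $X_j$ keeps $w$ constant on each earlier cycle. It makes $w$ constant on the current cycle if

$$t_{j+2}-t_j=w(g_j)-w(g_{j+1})\qquad\text{for all }j.$$

Since $k$ is odd, steps of two run through all indices. The right hand sides sum to zero. So there is a solution with $t_j=0$ on a largest child. With this choice a node is updated only when the size of its component at least doubles. △

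From now on $w^a$ denotes the weights given by $y_v=a(M_v)$. For a fixed basis they are linear in $a$.

We say that $C_i$ "depends on" $C_j$, $j\ne i$, if $T(e_i)$ contains an edge of $C_j$.

**LEMMA 2:** *The path $T(e_i)$ consists of $C_i-e_i$ and edges of earlier cycles. Every reordering in which each cycle follows those on which it depends is again a basis, with the same matchings $M_v$.*

*Proof:* Contracting the earlier cycles amounts to contracting their tree edges. This turns $T(e_i)$ into the path joining the ends of $e_i$ in the contracted tree, which is $C_i-e_i$. The first statement follows.

In a reordering of the stated kind, let $U$ be the union of the cycles before $C_i$. The tree path of every marked edge in $U$ lies in $U$, so $U$ and $U\cap T$ have the same components. Contracting $U\cap T$ turns $T(e_i)+e_i$ into a simple cycle with edge set $C_i$. Hence the new order is a basis.

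Equation (2) holds for both orders with the same $y$ and $T$. So $a(M_v)$ is the same in both, for every $a$, and the matchings coincide. △

**DEFINITION 2:** An edge $e$ is "violated" for the costs $a$ if $w^a(e)<w^a(g)$ for some $g\in T(e)$. The basis is "dual feasible" if no edge is violated, that is, if $T$ is a minimum spanning tree for $w^a$.

**LEMMA 3:** *If a basis is dual feasible for $a$, every $M_v$ is a $v$-matching of minimum cost for $a$.*

*Proof:* Write $w=w^a$. Sort the cycles by the common weight of their edges, keeping the old order among ties. Lemma 2 allows this, because no marked edge is violated.

Fix a real $\alpha$, and let $C_1,\ldots,C_i$ be the cycles whose edges have weight at most $\alpha$. An edge of $G$ of weight at most $\alpha$ is not violated, so its ends lie in one component of $C_1\cup\cdots\cup C_i$. These components $X$ have odd size. Hence any matching has at most

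$$\sum_X(|X|-1)/2=\sum_{j\le i}(|C_j|-1)/2$$

edges of weight at most $\alpha$, and $M_v$ has exactly this many. As $\alpha$ is arbitrary and all $v$-matchings have the same size, $w(M_v)\le w(M)$ for every $v$-matching $M$. Now apply (1). △

The next lemma restates a known property of Edmonds' algorithm (*see* [15, 16]).

**LEMMA 4:** *Let $G'$ be a connected spanning subgraph with $m'$ edges that contains a $v$-matching for every $v$. In $O(n(m'+n\log n))$ time one can find a basis in $G'$ for which no edge of $G'$ is violated for $c$.*

*Proof:* Edmonds' algorithm for minimum cost perfect matching maintains nested blossoms with their odd cycles, unrestricted values $y_v$, and values $z_B\ge0$, such that

$$c(uv)+y_u+y_v\ \ge\ -\sum_{B\ni u,v}z_B .$$

Equality holds on the cycles. One search takes $O(m'+n\log n)$ time [15].

After $(n-1)/2$ augmentations, run one more search from the only exposed node. It stops when the dual change is unbounded. At that moment every inner blossom is a single node, and every edge leaving an outer blossom ends at an inner node. The outer blossoms outnumber the inner nodes by one, so there could be no $v$-matching for an inner node $v$. Thus there is no inner node, and by connectivity the single outer blossom is $V$.

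List the cycles so that a blossom follows its children. This is a basis, and by Lemma 1 the left hand side above equals $w^c(uv)$ up to a constant. If $B$ is the smallest blossom containing $u$ and $v$, the path $T(uv)$ stays in $B$. Since $z\ge0$, the inequality shows that no edge of this path is heavier than $uv$. △

## 3. THE NON-DUAL SIGNATURE METHOD

We first describe a stage, and then the choice of the basis from which it starts.

A stage starts from any basis in which no marked edge is violated for $c$. Let $F$ be the set of all violated edges. We call it the "candidate set", and it remains fixed during the stage. Let $\varphi$ be its indicator vector. We work with the costs $c+\lambda\varphi$, $\lambda\ge0$, whose weights in the current basis are

$$w_\lambda=w^c+\lambda s,\qquad s=w^\varphi .$$

We call $s(e)$ the "slope" of $e$.

**DEFINITION 3:** The "signature" of the current basis is the vector $h$ with entries $h_v=|M_v\cap F|$, $v\in V$.

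Thus $s(uv)=\varphi(uv)+h_u+h_v$ is an integer between $0$ and $n$. Initially $F\cap H=\emptyset$, so $h=0$ and $s=\varphi$. Let $\lambda_0$ be the largest amount by which an edge is violated, or $0$ if $F$ is empty. The initial basis is dual feasible for $c+\lambda_0\varphi$. We put $\lambda=\lambda_0$ and keep the basis dual feasible for $c+\lambda\varphi$. For the true costs it is dual feasible only at the end.

An iteration begins with the "ratio test". The values of $\lambda$ for which the current basis is dual feasible form a closed interval, and we lower $\lambda$ to its least nonnegative point. If this is $0$, the stage stops.

Otherwise give each edge the "key" $(w_\lambda(e),-s(e))$. The lexicographic order of the keys is the order of the weights just below $\lambda$. All edges of a cycle of the basis have the same key. Call $e$ "blocking" if some edge of $T(e)$ has a larger key. A blocking edge exists, because $\lambda$ cannot be lowered further, and the ratio test supplies one. We then perform the following pivot.

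*Step 1.* If some marked edge is blocking, let $C$ be the first cycle whose marked edge is blocking. Let $e$ be that edge, and let $U$ be the list of cycles before $C$. If no marked edge is blocking, let $e$ be the blocking edge supplied, let $C=\{e\}$, and let $U$ be the list of all cycles.

*Step 2.* Sort $U$ by increasing key, keeping the old order among ties. Let $D$ be the last cycle of $U$ that has an edge in $T(e)$. Place $C$ immediately after $D$.

*Step 3.* Contract the cycles before $D$. Then $C$ is a path joining two distinct nodes of the odd cycle $D$ (Lemma 5). These nodes divide $D$ into a path $D_0$ of even length and a path $D_1$ of odd length. In the list of cycles, replace

$$D,\ C\qquad\text{by}\qquad C\cup D_0,\ D_1 .$$

Omit $D_1$ if it is a single edge. Mark any one edge of each new cycle.

A pivot takes $\tilde O(n)$ time. It needs $O(n)$ path maximum queries in $T$, one sort, one contraction, and Lemma 1 for the costs $c$ and $\varphi$.

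It remains to choose the initial basis. Let $p=\lceil n^{1/3}\rceil$. Let $G_0$ consist of $(n-1)/2$ triangles that share one node and cover $V$. This graph has a $v$-matching for every $v$. Give each edge a "multiplicity" $\mu(e)=1$, and perform the following round for $j=1,\ldots,p$.

(a) Draw $\lceil4pn\ln n\rceil$ edges independently, with probabilities proportional to $\mu$. Add them to $G_0$, and apply Lemma 4 to this subgraph.

(b) Compute the set $F_j$ of edges of $G$ violated in the basis obtained. If $\mu(F_j)>\mu(E)/p$, discard the sample and return to (a). Otherwise record the basis and double $\mu(e)$ for all $e\in F_j$.

Finally, choose one of the $p$ recorded bases uniformly at random and perform one stage from it. The matchings $M_v$ of the last basis are the output.

## 4. JUSTIFICATION OF THE ALGORITHM

No nondegeneracy assumption is made. In particular, several pivots may occur at the same value of $\lambda$. Primes refer to the basis after a pivot.

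**LEMMA 5:** *A pivot is well defined and produces a basis. At the current $\lambda$, it changes none of the values $(c+\lambda\varphi)(M_v)$ and preserves dual feasibility.*

*Proof:* No cycle of $U$ has a blocking marked edge, so each depends only on earlier cycles whose keys are no larger. By Lemma 2, the sorting in step 2 is allowed. If $C$ is a cycle of the basis, it depends on no cycle after $D$, so moving it is allowed too.

The edges of $T(e)$ lie in $C$ or in cycles of $U$. Those in $C$ have the key of $e$, and among the others the edges of $D$ have the largest key. Since $e$ is blocking but not violated,

$$w_\lambda\text{ is constant on }C\cup D,\qquad s_C>s_D, \tag{3}$$

where $s_C$ and $s_D$ are the common slopes on $C$ and $D$.

Contract the cycles before $D$. The unmarked edges of $D$ become a tree path through all nodes of $D$. The path $T(e)$ becomes a tree path made of $C-e$ and a nonempty subset $Q$ of $D$. Two paths in a tree intersect in a path, so $Q$ is a path and contains all their common nodes. Removing $Q$ from the simple cycle $C\cup Q$ shows that $C$ is a path between the two ends of $Q$, with no inner node on $D$.

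As $|C|$ is odd and $|D_0|\ge2$ is even, $C\cup D_0$ is an odd cycle of length at least three. After it is contracted, $D_1$ is an odd cycle or a loop. Contracting both has the same effect on the nodes as contracting $D$ and $C$. So the later cycles remain cycles, and we have a basis.

The trees $T$ and $T'$ have equally many edges in each unchanged cycle, hence also in $C\cup D$. By (3), the old weights $w_\lambda$ are constant on each new cycle, and $w_\lambda(T')=w_\lambda(T)$. Applying (2) to both bases with the old $y$ shows that the values $(c+\lambda\varphi)(M_v)$ are unchanged. Therefore $w_\lambda$ is unchanged, and $T'$ is again a minimum spanning tree. △

**LEMMA 6:** *A pivot decreases no entry of the signature and increases at least one.*

*Proof:* Apply (1) with $a=\varphi$ and $y=h$. It gives $h'_v-h_v=s(M'_v)-s(M_v)$, where $s$ denotes the old slopes. The two matchings have equally many edges in each unchanged cycle, hence also in $C\cup D$. Moreover $|M_v\cap C|=(|C|-1)/2$. This holds also when $C=\{e\}$, because then $e\notin H$. Consequently

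$$h'_v-h_v=(s_C-s_D)\Big(|M'_v\cap C|-\frac{|C|-1}{2}\Big). \tag{4}$$

The first factor is positive by (3).

On the contracted cycle $C\cup D_0$, the edges of $M'_v$ form a matching of size $(|C|+|D_0|-1)/2$. At most $|D_0|/2$ of them lie in the even path $D_0$. So the second factor is nonnegative.

Let $X_0,X_1,\ldots,X_{2k}$ be the contracted nodes along $D_0$, and take $v\in X_1$. Then the matching on the cycle misses $X_1$. Its edges in $D_0$ are $X_2X_3,\ldots,X_{2k-2}X_{2k-1}$, which number $k-1$. For this $v$ the second factor equals one. △

For the analysis only, fix an optimal solution $(M_v^*)_{v\in V}$ of (MP) and set

$$\kappa(F)=\sum_{v\in V}|M_v^*\cap F| .$$

**THEOREM 7:** *A stage with candidate set $F$ stops with an optimal solution to (MP). Throughout the stage $\sum_vh_v\le\kappa(F)$, and there are at most $\kappa(F)$ pivots.*

*Proof:* Every pivot occurs at some $\lambda>0$. After it, Lemmas 5 and 3 give

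$$c(M_v)+\lambda h_v\le c(M_v^*)+\lambda|M_v^*\cap F| .$$

Since $c(M_v)\ge c(M_v^*)$, we get $h_v\le|M_v^*\cap F|$. By Lemma 6, the integer $\sum_vh_v$ starts at zero and increases at every pivot. So the stage stops after at most $\kappa(F)$ pivots. It stops with $\lambda=0$, and Lemma 3 applies to $c$. △

**LEMMA 8:** *The initial basis is chosen in $\tilde O(p^2n^2)$ expected time. None of its marked edges is violated, and the expectation of $\kappa(F)$ is $O((n^2/p)\log n)$.*

*Proof:* A basis is determined by listing its edges cycle by cycle, with the marked edge of each cycle last and flagged. Hence there are at most $(n^2)^{3n/2}=n^{3n}$ bases.

Consider one execution of (a), and a fixed basis whose violated edges have total multiplicity above $\mu(E)/p$. The probability that the sample misses all these edges is at most $(1-1/p)^{4pn\ln n}\le n^{-4n}$. The basis returned by Lemma 4 has no violated edge in the sampled subgraph. So the test in (b) fails with probability at most $n^{-n}$. The marked edges belong to that subgraph and are not violated.

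An execution of (a) takes $\tilde O(pn^2)$ time. An execution of (b) takes $O(n^2)$ time, by one traversal of $T$ from each node. This gives the time bound.

A round multiplies $\mu(E)$ by at most $1+1/p$. At the end, therefore, $\mu(E)\le(1+1/p)^p|E|<2n^2$. An edge belonging to $k$ of the sets $F_j$ has multiplicity $2^k$, so $k\le\log_2(2n^2)$. Summing over the edges of the $n$ optimal matchings gives

$$\sum_{j=1}^p\kappa(F_j)\le\frac{n^2}{2}\log_2(2n^2).$$

The candidate set is a uniformly chosen $F_j$. △

Thus the stage has $O(n^{5/3}\log n)$ pivots in expectation. Examining all edges in every ratio test would be too slow, and the next section avoids this.

## 5. THE RATIO TEST AND THE TIME BOUND

We regard each weight $w_t(e)$ as a linear function of $t\in[0,\lambda_0]$. The first lemma concerns a fixed collection of such functions.

**LEMMA 9:** *Let $\Gamma$ be a multigraph on $V$ with $N$ edges, $n-1\le N\le n^3$, each having a weight linear in $t$. In $Nn^{o(1)}$ time one can divide $[0,\lambda_0]$ into a sorted list of closed intervals and build a data structure with the following property. Given an interval $I$ of the list, it produces in $n^{1+o(1)}$ time a set $S_I$ of edges of $\Gamma$. For every $t\in I$ and every $e\in\Gamma$, the ends of $e$ are joined by a walk in $S_I$ whose edges are no heavier than $e$ at $t$.*

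*Proof:* Put $L=\lceil\sqrt{\log_2n}\,\rceil$ and $b=\lceil n^{1/L}\rceil$. Name the nodes by distinct strings of $L$ digits in base $b$.

A "piece" of level $i$ consists of a walk in $\Gamma$, an open interval on which the piece is "alive", and a linear function called its weight. The walk has at most $2^i$ edges, and its ends agree in their first $i$ digits. While the piece is alive, its weight equals the largest weight on the walk. The pieces of level $0$ are the edges of $\Gamma$, alive on $(0,\lambda_0)$.

*Construction.* Let $i<L$. Call one end of each piece of level $i$ its first end. Put two pieces in the same "bundle" if they have the same first end and their second ends have the same digit in position $i+1$. There are at most $nb$ bundles. Within a bundle, all second ends agree in their first $i+1$ digits.

Place the $k$ pieces of a bundle at the leaves of a balanced binary tree. At time $t$, the "winner" at a tree node is the lightest alive piece below it, if there is one. Ties go to the leftmost leaf. The lower envelope of $r$ line segments has $O(r\log 2r)$ parts [18]. So the winners at all tree nodes, as functions of $t$, are found by merging in $O(k\log^2 2k)$ time.

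At an inner tree node, merging divides time into intervals on which the winners of its two sons, and their order, are fixed. Consider such an interval on which both sons have a winner. Their walks go from the common first end $v$ to nodes $u$ and $u'$. Join them at $v$ to make a piece of level $i+1$ with ends $u$ and $u'$. It is alive on this interval and has the weight of the loser. Its walk is stored by two pointers.

The number of pieces grows by a factor $O(\log^2n)$ per level, so the construction takes $N(\log n)^{O(L)}=Nn^{o(1)}$ time. Divide $[0,\lambda_0]$ at all interval ends that occur. Store the winners at the roots of all bundles, with the intervals on which they win, in a segment tree.

For an interval $I$ of the division, let $S_I$ consist of the edges on the walks of the pieces that win at a root in the interior of $I$. These walks have at most $\sum_{i<L}nb2^i=n^{1+o(1)}$ edges in total, and they can be listed within the stated time.

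*Correctness.* Let $t$ be interior to $I$. We claim that the ends of every piece alive at $t$ are joined in $S_I$ by edges no heavier than the piece. At level $L$ the two ends coincide. Assume the claim for level $i+1$, and take a bundle of level $i$.

The claim holds for the winner at the root, whose walk is in $S_I$. Treat the other alive pieces in order of increasing depth of the tree node at which they lose. Suppose that a piece from $v$ to $u$ loses to a piece from $v$ to $u'$. The latter is no heavier and has already been treated, so $v$ is suitably joined to $u'$. The piece of level $i+1$ created by this comparison has the weight of the loser, so $u'$ is suitably joined to $u$. This proves the claim.

At level $0$ the claim is the assertion of the lemma. It extends to the ends of $I$ by continuity. △

A pivot changes the weight functions, but only in one direction. By Lemma 5, the function $c(M_v)+th_v$ keeps its value at $t=\lambda$. Hence

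$$w'_t(uv)=w_t(uv)-(\lambda-t)\,(h'_u-h_u+h'_v-h_v). \tag{5}$$

By Lemma 6, an old weight function is thus an upper bound on the new one for the rest of the stage. We therefore never need to delete it.

**LEMMA 10:** *A stage with candidate set $F$ can be performed deterministically in $(n+\kappa(F))\,n^{1+o(1)}$ time.*

*Proof:* A "star" at $v$ is a set of copies of the $n-1$ edges at $v$. Each copy keeps the weight function that its edge had when the copy was made. Store a star at every node at the start. After each pivot, store a new star at each node whose signature entry has increased. By Theorem 7, at most $n+\kappa(F)\le n^2$ stars are stored. By (5), for $t\le\lambda$ every copy of $e$ has weight at least the current $w_t(e)$, and the latest copy has exactly this weight.

Keep the stars in groups whose sizes are distinct powers of two, merging two groups when their sizes become equal [6]. Apply Lemma 9 to each group when it is formed. A star takes part in $O(\log n)$ constructions, so their total time is $(n+\kappa(F))n^{1+o(1)}$. It remains to perform a ratio test in $n^{1+o(1)}$ time.

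Let $Z_t(e)=\max\{w_t(g):g\in T(e)\}$, computed with the current weights. Call a copy of $e$ with weight function $\ell$ violated at $t$ if $\ell(t)<Z_t(e)$. The function $\ell(t)-Z_t(e)$ is concave, and it is nonnegative at the current $\lambda$. So the points of $[0,\lambda]$ at which the copy is violated form an interval $[0,\tau)$, possibly empty. Call $\tau$ the "threshold" of the copy.

For $t\le\lambda$, an edge is violated exactly when one of its copies is. Hence the new value of $\lambda$ is the largest threshold of a stored copy. If it is positive, the edge of a copy attaining it is blocking.

After $\tilde O(n)$ preprocessing, any one threshold can be computed in $O(\log^3n)$ time. Decompose $T$ into heavy paths and put a balanced binary tree over each. Every path of $T$ is then a union of $O(\log^2n)$ standard subpaths, and all standard subpaths together have $O(n\log n)$ edges. Compute the upper envelope of the weight functions on each standard subpath. The crossing of a line with such a convex envelope is found by binary search.

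Now fix a group, and let $\tau^*$ be its largest threshold. For an interval $I=[\alpha,\beta]$ of its list, let $\tau_I\le\tau^*$ be the largest threshold in $S_I$. It is computed in $n^{1+o(1)}$ time. Path maxima in a tree satisfy

$$Z_t(uv)\le\max\{Z_t(ux),Z_t(xv)\}.$$

So Lemma 9 implies that, if a copy of the group is violated at some $t\in I$, then a copy in $S_I$ is violated at $t$. It follows that

$$\tau_I>\alpha\iff\tau^*>\alpha,\qquad\text{and}\qquad\tau_I=\tau^*\ \text{ if }\ \alpha<\tau^*\le\beta .$$

A binary search finds the last interval with $\tau_I>\alpha$, and this interval gives $\tau^*$ and a copy attaining it. If there is no such interval, $\tau^*=0$. There are $O(\log n)$ groups, so the ratio test takes $n^{1+o(1)}$ time.

The stage has at most $\kappa(F)+1$ ratio tests, and each pivot takes $\tilde O(n)$ time. △

**THEOREM 11:** *For arbitrary real costs, the algorithm solves (MP) exactly in $n^{8/3+o(1)}$ expected time. For rational costs, all numbers computed have size polynomial in the size of the input.*

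*Proof:* The output is optimal by Theorem 7, whatever the random choices. By Lemmas 8 and 10, the expected time is

$$\tilde O(p^2n^2)+n^{3+o(1)}/p .$$

For $p=\lceil n^{1/3}\rceil$ this is $n^{8/3+o(1)}$. Writing out the $n$ matchings takes $\tilde O(n^2)$ time.

Edmonds' algorithm is strongly polynomial, and the multiplicities are integers below $2n^2$. Every linear function used in the stage has an integer slope of magnitude $O(n)$. Its constant term is an integer combination of the costs with polynomially bounded coefficients. Every value of $t$ that occurs is $0$, $\lambda_0$, or a crossing point of two such functions. This bounds the sizes of the numbers. △

*Note 1:* The factor $n^{o(1)}$ is $2^{O(\sqrt{\log n}\,\log\log n)}$. Apart from powers of $\log n$, it comes entirely from Lemma 9.

## 6. HANDLING ARBITRARY GRAPHS

**THEOREM 12:** *Let any simple graph with $n$ nodes and real edge costs be given. Each of the following problems is solved exactly, or found infeasible, by a randomized strongly polynomial algorithm in $n^{8/3+o(1)}$ expected time:*

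*(i) find a perfect matching of minimum cost;*

*(ii) for a given $k$, find a matching with $k$ edges of minimum cost;*

*(iii) find a matching of maximum total cost.*

*Proof:* (i) We may assume that $n$ is even. Give each missing edge the cost $1+2\sum_e|c(e)|$, the sum being over the existing edges. A perfect matching that uses such an artificial edge costs more than any that does not. Add a node $r$, joined to all others at cost zero, and solve (MP). If $M_r$ contains an artificial edge, the problem is infeasible. Otherwise $M_r$ is optimal.

(ii) We may assume $2k\le n$. Add $n-2k$ nodes, joined at cost zero to all original nodes but not to each other, and apply (i).

(iii) Add an isolated node if $n$ is odd. Give cost zero to all missing edges and to all edges of negative cost. Change the signs, apply (i), and retain the matched edges whose original cost is positive. △

The assignment problem is the bipartite case of (i).

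## 7. CONCLUDING REMARKS

1. The bound does not decrease with the number $m$ of edges. It improves on Gabow's $O(n(m+n\log n))$ when $m\ge n^{5/3+\delta}$ for a fixed $\delta>0$. For integer costs of polynomial magnitude, the scaling method [10] remains faster.

2. The undirected Chinese postman problem reduces to one computation of shortest paths between all pairs and one perfect matching problem on at most $n$ nodes [12]. By Theorem 12 its matching step is now truly subcubic for real lengths. Alman and Vassilevska Williams [2] have recently announced a truly subcubic algorithm for real valued all pairs shortest paths. Likewise, Christofides' heuristic for the metric travelling salesman problem runs, with an exact matching step, in $n^{8/3+o(1)}$ expected time from a given distance matrix.

3. Randomness is used only to choose the initial basis. Theorem 7 and Lemma 10 are deterministic, and they can serve for reoptimization. Suppose that a basis is dual feasible for a subgraph and that any number of edges is then added. The time to regain optimality is bounded in terms of $n$ and the occurrences of the added edges in the new optimal matchings. We do not know how to find a start with small $\kappa(F)$ deterministically in truly subcubic time.

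4. Each pivot recomputes the whole basis, even if few entries of the signature change. Sufficiently fast sublinear pivots and ratio tests would allow the sampled problems themselves to be solved by stages started from earlier rounds. This seems the natural way to lower the exponent and to reach sparser graphs.
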